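# A Dimension-Free Classification of Linear Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification of linear partial monitoring games gives the exponent of the horizon $n$ in the minimax regret. The effect of the dimension and of the feedback is left to game-dependent constants. We determine the minimax regret itself, as the value of a single design problem that balances the cost of exploration against a local Gaussian width. In every globally observable compact game, a phased algorithm attains this value up to a universal constant and a rounding term. The lower bound loses a factor $\log^6(2Mn)$, and no function of the dimension, whenever the action set is a limit of Minkowski sums of polytopes with at most $M$ edge directions. This covers finite games, matroids, rankings, ellipsoids and all $\ell_p$ balls, each with arbitrary linear feedback. The proof rests on a new decoupling inequality for adaptive Gaussian measurements. An example shows that some restriction on the action set is necessary.

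## 1 Introduction

In linear partial monitoring, rewards and observations are different linear functions of one unknown parameter. Kirschner, Lattimore and Krause (2020) showed that the minimax regret of a finite game is $0$, $\tilde\Theta(n^{1/2})$, $\tilde\Theta(n^{2/3})$ or $\Omega(n)$, and that curved action sets allow the rate $n^{1/2}$. The constants in their upper and lower bounds are unrelated. The model was introduced for combinatorial problems, however, where these constants decide whether learning is feasible. We therefore ask for the minimax regret of a given game at a given horizon.

**Linear Partial Monitoring.** A game is a compact set $\mathcal G$ of actions $a=(x_a,A_a)\in\mathbb R^d\times\mathbb R^{d\times m}$. In round $t$ the learner plays $a_t$ and sees $y_t=A_{a_t}^\top\theta+\epsilon_t$, with independent standard Gaussian noise. The reward $\langle x_{a_t},\theta\rangle$ stays hidden. Write $\mathcal X=\{x_a:a\in\mathcal G\}$ and

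$$h(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta(a,\theta)=h(\theta)-\langle x_a,\theta\rangle .$$

The minimax regret over a parameter set $\Theta$ is

$$R_n^*=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^n\Delta(a_t,\theta).$$

**The Design Value.** A *design* $w$ is a finitely supported nonnegative measure on $\mathcal G$. It has mass $|w|$, cost $\Delta(w,\theta)=\sum_a w(a)\Delta(a,\theta)$ and precision $V_w=\sum_a w(a)A_aA_a^\top$. For $g_\Sigma\sim\mathcal N(0,\Sigma)$, the *local Gaussian width* at $\theta$ is

$$\omega(\theta,\Sigma)=\mathbb E\,h(\theta+g_\Sigma)-h(\theta)=\mathbb E\max_a\{\langle x_a,g_\Sigma\rangle-\Delta(a,\theta)\}. \tag{1}$$

For real $n>0$, the *design value* of the game is

$$W_n=\sup_{\theta\in\Theta}W_n(\theta),\qquad W_n(\theta)=\inf_{|w|\le n,\ V_w\succ0}\big\{\Delta(w,\theta)+n\,\omega(\theta,V_w^{-1})\big\}. \tag{2}$$

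Nothing in this definition is sequential.

**Contributions.** We show that $R_n^*\le C(W_n+d\log 2n)$ in every globally observable game (Theorem 1). Our main result is a converse that loses only logarithmic factors (Theorem 4). It places no further condition on the observation operators, and its condition on $\mathcal X$ allows many exponentially large and continuous sets. As applications, we obtain the minimax regret of ellipsoids under arbitrary feedback and of two ranking games. We also show that fixed designs are nearly optimal for pure exploration on all sets in our class.

**Related work.** The linear model is due to Lin et al. (2014) and Chaudhuri and Tewari (2016). Its classification parallels that of finite-outcome games (Bartók et al., 2014). Kirschner et al. (2020, 2023) ask for the rates on continuous action sets.

General complexity measures are available in the form of the information ratio (Lattimore, 2022) and the decision-estimation coefficient (Foster et al., 2021, 2023). Their upper and lower bounds differ by terms that depend on the number of actions or models, and for the sets of interest here these terms are at least polynomial in $d$. For nonstochastic games, Di Gennaro et al. (2025) give game-dependent upper bounds that are tight in examples. Sharp dimension dependence is known for particular bandits, such as the sphere and ellipsoids (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025), and in the worst case over action sets (Wang, 2026).

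Gaussian-width designs were developed for bandits by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021), and our algorithm belongs to that family. Closest to our lower bound is the work of Maiti, Xu and Jamieson (2026) on pure exploration in linear bandits. They show that the Gaussian width governs fixed designs. They also show that adaptivity gains little on the cube, the ball, $m$-sets and multi-task bandits, and that it can gain a polynomial factor elsewhere. Our decoupling inequality builds on the hybrid argument of O'Donnell et al. (2005), whose version for squared distances loses a factor of the number of queries.

**Notation.** The symbols $c,C$ denote universal positive constants, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_S^2=v^\top Sv$. The vectors $\zeta,\xi,\xi'$ are independent standard Gaussians in $\mathbb R^d$. We write $g_w=g_{V_w^{-1}}$, reserve $\nu$ for designs of mass one, and set

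$$\gamma=\inf_\nu\mathbb E\,h(g_\nu),\qquad\text{so that } W_n(0)=\gamma\sqrt n .$$

By convexity, $\omega(\theta,\Sigma)$ is nondecreasing in $\Sigma$. By subadditivity, it is at most $\mathbb E\,h(g_\Sigma)$.

**Assumptions.** The set $\mathcal X$ has at least two points. The game is globally observable, meaning that all differences $x_a-x_{a'}$ lie in the span of the columns of the observation operators. After projecting onto this span, we may assume it is $\mathbb R^d$.

The set $\Theta$ is the unit ball of a seminorm with $\|\theta\|_\Theta\ge h(\theta)+h(-\theta)$, so all gaps are at most one. If equality holds, we call $\Theta$ the *bounded-gap class*. Another example is the Euclidean unit ball when $\operatorname{diam}(\mathcal X)\le1$. Let

$$b=\inf_\nu(\mathbb E\|g_\nu\|_\Theta)^2 ,$$

and put $B=0$ for the bounded-gap class and $B=b$ otherwise. For the Euclidean ball, $B\le\inf_\nu\operatorname{tr}V_\nu^{-1}$.

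## 2 Phased Design for Linear Partial Monitoring

The design in (2) depends on the unknown parameter. The algorithm solves (2) at a shrunken estimate instead, which makes the error inherited from earlier phases contract. Let $\delta(\theta,\theta')$ be the least $e\ge0$ such that

$$\tfrac12\Delta(a,\theta)-e\le\Delta(a,\theta')\le2\Delta(a,\theta)+e\qquad\text{for all }a .$$

Starting from $\theta_1=0$, phase $k=1,2,\dots$ proceeds as follows, with $n_k=2^k$.

1. Choose a design $w_k$ whose objective is at most $W_{n_k}(\theta_k)+1$. Add mass on an action optimal for $\theta_k$ until $|w_k|=n_k$.
2. Find a design $w_k'$ on at most $Cd$ actions with $V_{w'_k}\succeq V_{w_k}$, $\ n_k\le|w'_k|\le2n_k$ and $\Delta(w_k',\theta_k)\le2\Delta(w_k,\theta_k)$.
3. Play each action $\lceil w'_k(a)\rceil$ times. Let $\hat\theta_k$ be the least squares estimate from this phase.
4. Choose $\tilde\theta_k\in\arg\min_{\theta'\in\Theta}\delta(\theta',\hat\theta_k)$ and set $\theta_{k+1}=\tilde\theta_k/32$.

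Step 2 uses a theorem of de Carli Silva, Harvey and Sato (2016). It states that a finite sum $S$ of positive semidefinite $r\times r$ matrices has a nonnegative reweighting $S'$ with $O(r)$ nonzero terms and $S\preceq S'\preceq2S$. We apply it to the block matrices $w_k(a)\operatorname{diag}(A_aA_a^\top,1,\Delta(a,\theta_k))$.

### 2.1 A General Regret Bound

**Theorem 1.** *For all $\theta\in\Theta$ and $n\ge1$, the expected regret of the algorithm is at most $C(W_n+d\log2n)$.*

The first step is to control the gap estimates without a confidence ellipsoid.

**Lemma 2.** $\ \mathbb E\,\delta(\theta,\theta+g_\Sigma)\le2\,\omega(\theta/2,\Sigma)$.

*Proof.* Let $a^*$ be optimal for $\theta$, and write $x^*=x_{a^*}$ and $g=g_\Sigma$. The variables

$$e_\pm=\max_a\{\pm\langle x_a-x^*,g\rangle-\tfrac12\Delta(a,\theta)\}$$

are nonnegative with mean $\omega(\theta/2,\Sigma)$. We have

$$\Delta(a,\theta+g)=\Delta(a,\theta)-\langle x_a-x^*,g\rangle+\Delta(a^*,\theta+g),\qquad 0\le\Delta(a^*,\theta+g)\le e_+ .$$

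Hence $\frac12\Delta(a,\theta)-e_+\le\Delta(a,\theta+g)\le\frac32\Delta(a,\theta)+e_++e_-$, which gives $\delta(\theta,\theta+g)\le e_++e_-$. ∎

*Proof of Theorem 1.* Let $e_k=\delta(\theta,\hat\theta_k)$. Since $\delta(\tilde\theta_k,\hat\theta_k)\le e_k$, every action satisfies

$$\Delta(a,\tilde\theta_k)\le4\Delta(a,\theta)+4e_k,\qquad \Delta(a,\theta)\le4\Delta(a,\tilde\theta_k)+4e_k. \tag{3}$$

The first inequality gives $\Delta(a,\theta_{k+1})\le\Delta(a,\theta/2)+e_k/8$. By (1), it follows that $\omega(\theta/2,\Sigma)\le\omega(\theta_{k+1},\Sigma)+e_k/8$ for every $\Sigma$. This also holds for $k=0$ with $e_0=0$.

Given the earlier phases, $\hat\theta_{k+1}-\theta$ is a centred Gaussian with covariance at most $V_{w_{k+1}}^{-1}$. Lemma 2 therefore yields

$$n_{k+1}\mathbb E e_{k+1}\le2(W_{n_{k+1}}+1)+\tfrac12n_k\mathbb Ee_k .$$

Summing over phases gives $\sum_{k\le K}n_k\mathbb Ee_k\le4\sum_{k\le K}(W_{n_k}+1)$.

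The regret of the first phase is at most $Cd$. By the second inequality in (3), the regret of phase $k+1$ is at most

$$\Delta(w'_{k+1},\theta)+Cd\le256(W_{n_{k+1}}+1)+16n_ke_k+Cd .$$

Take the least $K\ge1$ with $n_K\ge n$. The first $K$ phases cover $n$ rounds, so the expected regret is at most $C\sum_{k\le K}(W_{n_k}+d)$.

Rescaling designs shows that $W_{sn}(\theta/\sqrt s)=\sqrt s\,W_n(\theta)$. A design feasible for $n$ is also feasible for $sn$ when $s\ge1$. Together these give

$$\sqrt s\,W_n\le W_{sn}\le sW_n\qquad(s\ge1).$$

Thus $\sum_{k\le K}W_{n_k}\le CW_{n_K}\le2CW_n$. ∎

## 3 Classification of Games

**Definition 3.** A compact convex set has *order $M$* if it is a Hausdorff limit of finite Minkowski sums of polytopes, each of which has edges in at most $M$ directions.

Each summand may have its own directions. The class is closed under linear maps, Minkowski sums and products, so forming batches of actions does not increase the order.

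| Action set | Order | Reason |
|---|---|---|
| $K$ points | $K^2$ | every edge joins two of the points |
| bases of a matroid (subsets of fixed size, spanning trees) | $d^2$ | edges are parallel to $e_i-e_j$ (Gelfand et al., 1987) |
| cubes, the permutahedron, ellipsoids | $1$ | they are limits of sums of segments |
| $\ell_p$ balls, $1\le p\le\infty$ | $d^2$ | see below |

For $1<p<\infty$, let $q$ be the dual exponent, and let $F_i$ be independent with $\mathbb P(F_i\le t)=\exp(-t^{-q})$. Then $\max_iF_i|\theta_i|$ has the law of $F_1\|\theta\|_q$. Taking expectations exhibits the $\ell_p$ ball as a Minkowski average of cross-polytopes. The cases $p=1$ and $p=\infty$ are a cross-polytope and a cube.

**Theorem 4.** *If $\operatorname{conv}(\mathcal X)$ has order $M$, then for all $n\ge1$,*

$$c\,\frac{\min\{n,W_n\}-4B}{\log^6(2Mn)}-1\ \le\ R_n^*\ \le\ C\big(\min\{n,W_n\}+d\log2n\big).$$

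The upper bound follows from Theorem 1 and $R_n^*\le n$. Since $W_n\ge\gamma\sqrt n$, the additive terms are of lower order in $n$. For the lower bound, we turn an optimal design into a prior and show that adaptivity is of little use against that prior.

### 3.1 A Prior from the Optimal Design

Fix $\theta$ and $\Sigma\succ0$, and let $x^*$ be optimal for $\theta$. Write the random parameter as $\vartheta=\theta+\Sigma^{1/2}\zeta$, and define

$$H(v)=h(\theta+\Sigma^{1/2}v)-\langle x^*,\theta+\Sigma^{1/2}v\rangle,\qquad\Delta_a(v)=\Delta(a,\theta+\Sigma^{1/2}v).$$

Both functions are convex and nonnegative, their difference is affine, and $H(0)=0$. Set

$$G=\nabla_v^2\,\mathbb EH(v+\zeta)\big|_{v=0},\qquad T=\operatorname{tr}G,\qquad I(a)=\operatorname{tr}(A_a^\top\Sigma^{1/2}G\,\Sigma^{1/2}A_a).$$

The function $r(s)=\mathbb EH(s\zeta)$ is convex, with $r(0)=0$ and $r(1)=\omega(\theta,\Sigma)$. Gaussian integration by parts gives $r'(1)=T$, and hence $\omega(\theta,\Sigma)\le T$. The quantity $I(a)$ plays the role of an information gain.

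**Lemma 5.** *Let $w_0$ be a design with $V_{w_0}\succ0$ and $|w_0|\le n/2$. The function*

$$\Phi(w)=\Delta(w,\theta)+n\,\omega(\theta,V_{w_0+w}^{-1})$$

*has a minimizer $w$ subject to $|w|\le n-|w_0|$. With $\Sigma=V_{w_0+w}^{-1}$,*$$W_n(\theta)\le\Delta(w_0,\theta)+\tfrac32nT,\qquad I(a)\le\tfrac2n\big(\Delta(a,\theta)+T\big)\ \text{ for all }a. \tag{4}$$

*Proof.* The feasible pairs $(V_w,\Delta(w,\theta))$ form a compact convex set, so the minimum is attained. The derivative of $\Phi$ with respect to $w(a)$ is $\Delta(a,\theta)-nI(a)/2$. Since $V_w\preceq\Sigma^{-1}$, we have $I(w):=\sum_aw(a)I(a)\le T$.

Moving from $w$ towards the zero design cannot decrease $\Phi$, so $\Delta(w,\theta)\le nI(w)/2\le nT/2$. Together with $\omega\le T$, this proves the first claim. Moving towards a point mass of size $N=n-|w_0|$ at $a$ gives

$$N\big(\Delta(a,\theta)-nI(a)/2\big)\ge\Delta(w,\theta)-nI(w)/2\ge-nT/2 .$$

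The second claim follows from $N\ge n/2$. ∎

### 3.2 Adaptive Experiments

The bound (4) concerns the prior. An adaptive learner might discover which comparisons matter and aim its later measurements at them. The next lemma shows that this discovery is itself expensive.

An *adaptive experiment* observes $\tilde A_t^\top\zeta+\epsilon_t$ for $t\le N$. Each $\tilde A_t$ is a bounded function of the earlier observations and of independent randomness, which we count as part of the data. The posterior of $\zeta$ is $\mathcal N(\mu,\mathbf 1-D)$, where

$$D=\mathbf 1-\Big(\mathbf 1+\sum_t\tilde A_t\tilde A_t^\top\Big)^{-1}\preceq\sum_t\tilde A_t\tilde A_t^\top. \tag{5}$$

We write $\mathbb E_\bullet$ for expectation given the data. For $\ell\ge1$, let

$$\varepsilon=3Me^{-\ell}\,\mathbb E\,h(g_\Sigma).$$

**Lemma 6.** *Let $\operatorname{conv}(\mathcal X)$ have order $M$, and suppose that $\varepsilon\le T/(1000\ell)$. Suppose that an adaptive experiment satisfies $\mathbb E\operatorname{tr}(GD)\le c_1T/\ell^4$, where $c_1=2^{-36}$. Then, with probability at least $1/2$,*

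$$\mathbb E_\bullet\Delta_a(\zeta)\ge\frac{\Delta(a,\theta)+T}{2000\,\ell}\qquad\text{for all }a\in\mathcal G .$$

The proof has two ingredients, both established in Appendix A. The first bounds what any adaptive experiment learns about a function, using only gradients averaged under the prior.

**Lemma 7 (Decoupling).** *For an adaptive experiment, let $\zeta'=\zeta-\mu+\mu'$, where $\mu'$ is a fresh sample from $\mathcal N(0,D)$. Then $\zeta'$ is standard Gaussian and independent of the data. Let $\phi$ be smooth and bounded with bounded gradient, and let $\kappa\in(0,1]$. Put*

$$\psi(v)=\mathbb E\phi(v+\sqrt\kappa\xi),\qquad J=\mathbb E\big[(\nabla\phi\nabla\phi^\top)(\zeta+\sqrt\kappa\xi)\big].$$

*Then*

$$\mathbb E\big(\psi(\zeta)-\psi(\zeta')\big)^2\le\frac{25}\kappa\,\mathbb E\operatorname{tr}(JD).$$

The second ingredient says that the smoothed Hessian of $H$ changes quickly only in directions where it is large. This is the only place where the order is used.

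**Lemma 8.** *Let $\operatorname{conv}(\mathcal X)$ have order $M$.*

*(i) We have $\omega(\theta,\Sigma)\ge T/(3\ell)-\varepsilon$. For $\eta=1/(2\ell)$, we also have $r(1+\eta)-r(1)\le e\,\eta\,(T+\varepsilon)$.*

*(ii) Let $\kappa\in(0,1]$ and $\Gamma(v)=\nabla_v^2\,\mathbb EH(v+\sqrt\kappa\xi)$. There is a constant matrix $\Lambda\succ0$ with $\operatorname{tr}\Lambda\le\varepsilon/\sqrt\kappa$ such that, for all $u,v$,*

$$\big\|\partial_u(\Gamma(v)+\Lambda)^{1/2}\big\|_F^2\le\frac\ell\kappa\,u^\top\Gamma(v)u .$$

*Proof of Lemma 6.* Set $\kappa=2^{-11}/\ell$, $\ \kappa'=\kappa/(8\ell)$ and $\rho^2=(1-\kappa)/(1+\kappa')$. Then $1-\rho\le2\kappa$, and

$$\tilde\zeta=\rho(\zeta+\sqrt{\kappa'}\xi')+\sqrt\kappa\,\xi$$

is standard Gaussian. Given the data, $\tilde\zeta$ has law $\mathcal N(\rho\mu,S)$ with $S=\mathbf 1-\rho^2D$. Let $\tilde\omega$ and $\tilde T$ be the analogues of $\omega$ and $T$ for this law. Thus

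$$\tilde\omega=\mathbb E_\bullet H(\tilde\zeta)-H(\rho\mu),\qquad\tilde T=\operatorname{tr}\big(S\,\mathbb E_\bullet\Gamma(\rho(\zeta+\sqrt{\kappa'}\xi'))\big).$$

*Step 1: $\tilde T$ stays large.* Define the matrix-valued functions

$$\phi(v)=(\Gamma(\rho v)+\Lambda)^{1/2},\qquad\psi(v)=\mathbb E\phi(v+\sqrt{\kappa'}\xi').$$

Let $J$ be the sum, over the entries of $\phi$, of the matrices in Lemma 7 with smoothing $\kappa'$. Lemma 8(ii) gives $J\preceq(\ell/\kappa)G$, and hence $\kappa'\operatorname{tr}J\le T/8$. Also $\operatorname{tr}\Lambda\le T/16$. Now

$$\begin{aligned}
T-\operatorname{tr}(GD)&\le\mathbb E_\bullet\|\phi(\zeta'+\sqrt{\kappa'}\xi')S^{1/2}\|_F^2\\
&\le\mathbb E_\bullet\|\psi(\zeta')S^{1/2}\|_F^2+T/8\\
&\le2(\tilde T+\operatorname{tr}\Lambda)+2\,\mathbb E_\bullet\|\psi(\zeta)-\psi(\zeta')\|_F^2+T/8 .
\end{aligned}$$

The first line uses that $\zeta'$ is independent of the data. The second is the Gaussian Poincaré inequality in $\xi'$. The third uses the triangle inequality and the bound $\mathbb E_\bullet\|\psi(\zeta)S^{1/2}\|_F^2\le\tilde T+\operatorname{tr}\Lambda$, which follows from Jensen's inequality.

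Consequently $2\tilde T\ge3T/4-Y_0$, where

$$Y_0=\operatorname{tr}(GD)+2\,\mathbb E_\bullet\|\psi(\zeta)-\psi(\zeta')\|_F^2 .$$

By Lemma 7,

$$\mathbb EY_0\le\Big(1+\frac{50\ell}{\kappa\kappa'}\Big)\mathbb E\operatorname{tr}(GD)\le2^{31}\ell^4\,\mathbb E\operatorname{tr}(GD)\le T/32 .$$

On the event $Y_0\le T/4$, we have $\tilde T\ge T/4$. Apply Lemma 8(i) to the conditional law of $\tilde\zeta$, whose value of $\varepsilon$ is no larger because $S\preceq\mathbf 1$. Since $\Delta_a-H$ is affine and $\Delta_a\ge0$, we obtain

$$\mathbb E_\bullet\Delta_a(\tilde\zeta)\ge\tilde\omega\ge\frac T{16\ell}\qquad\text{for all }a. \tag{6}$$

*Step 2: removing the smoothing.* With $\eta=1/(2\ell)$, define

$$Y_1=\mathbb E_\bullet[H(\tilde\zeta)-H(\rho\zeta)],\qquad Y_2=\eta^{-1}\mathbb E_\bullet[H((1+\eta)\zeta)-H(\zeta)].$$

Both are nonnegative by convexity. Moreover, $\mathbb EY_1=r(1)-r(\rho)\le2\kappa T$, and $\mathbb EY_2\le3T$ by Lemma 8(i).

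Write $\bar\Delta_a=\mathbb E_\bullet\Delta_a(\zeta)$. Convexity of $\Delta_a$ gives

$$\mathbb E_\bullet\Delta_a(\tilde\zeta)=\mathbb E_\bullet\Delta_a(\rho\zeta)+Y_1\le\bar\Delta_a+2\kappa\Delta_a(0)+Y_1. \tag{7}$$

Because $\Delta_a-H$ is affine,

$$\eta\Delta_a(0)=(1+\eta)(\Delta_a-H)(\zeta)-(\Delta_a-H)((1+\eta)\zeta).$$

Using that $\Delta_a$ and $H$ are nonnegative, we conclude that

$$\Delta_a(0)\le3\ell\bar\Delta_a+Y_2. \tag{8}$$

By Markov's inequality, the bounds $Y_0\le T/4$, $\ Y_1\le16\kappa T$ and $Y_2\le24T$ hold together with probability at least $5/8$. On this event, (6)–(8) give

$$\frac T{16\ell}\le(1+6\kappa\ell)\bar\Delta_a+64\kappa T\le2\bar\Delta_a+\frac T{32\ell}.$$

So $T\le64\ell\bar\Delta_a$, and then (8) yields $\Delta_a(0)+T\le3\ell\bar\Delta_a+25T\le2000\ell\bar\Delta_a$. ∎

### 3.3 The Lower Bound

*Proof of Theorem 4.* Let $U=\min\{n,W_n\}-4B$. We may assume $U>8$, since the claim is otherwise trivial.

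*Step 1: the prior.* We find $\theta\in\Theta$ and $\Sigma\succ0$ such that

$$nT\ge U/6,\qquad\mathbb E\|g_\Sigma\|_\Theta\le6,\qquad I(a)\le\tfrac2n(\Delta(a,\theta)+T)\ \text{ for all }a. \tag{9}$$

We apply Lemma 5 at a horizon $n'\ge n$, and at a point $\theta\in\Theta$ with $W_{n'}(\theta)\ge W_{n'}-1$. This gives the third property, as well as $\frac32n'T\ge W_{n'}-1-|w_0|$.

If $B=b$, take $n'=n$ and a design $w_0$ of mass $2b\le n/2$ with $\mathbb E\|g_{w_0}\|_\Theta\le1$. The first two properties follow immediately.

For the bounded-gap class, take $n'=\max\{n,b\}$ and $|w_0|=1$. Here $b=4\gamma^2$. If $n'=n$, then $\frac32nT\ge U-2$. If $n'=b>n$, then $W_b\ge\gamma\sqrt b=b/2$ and $b>8$, so $T\ge1/6$. In both cases $nT\ge U/6$.

Next, compare the minimizer of $\Phi$ with the design $(n'-1)\nu$, where $\mathbb Eh(g_\nu)\le\sqrt{b/2}$. This shows that $\Phi\le2n'$ at the minimizer, and hence $\omega(\theta,\Sigma)\le2$. Therefore

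$$\mathbb E\|g_\Sigma\|_\Theta=2\,\mathbb Eh(g_\Sigma)\le2\big(\omega(\theta,\Sigma)+h(\theta)+h(-\theta)\big)\le6 .$$

By (9), $T\ge1/n$ and $\varepsilon\le9Me^{-\ell}$. Taking $\ell=C\log(2Mn)$ with $C$ large ensures that $\varepsilon\le T/(1000\ell)$.

*Step 2: the Bayesian regret.* Run any policy against $\vartheta\sim\mathcal N(\theta,\Sigma)$. Let $Q=c_1nT/(2\ell^4)$, and let $\tau$ be the first $t$ with

$$\sum_{s\le t}\big(\Delta(a_s,\theta)+T\big)\ge Q .$$

Then $\tau\le n$. The event $\{t<\tau\}$ is decided before $y_t$ is seen, so $\tilde A_t=\Sigma^{1/2}A_{a_t}\mathbb 1\{t<\tau\}$ defines an adaptive experiment. Its data determine $\tau$ and $a_1,\dots,a_\tau$. By (5) and (9),

$$\operatorname{tr}(GD)\le\sum_{t<\tau}I(a_t)\le2Q/n=c_1T/\ell^4 .$$

By Lemma 6, the Bayesian regret is at least

$$\mathbb E\sum_{t\le\tau}\mathbb E_\bullet\Delta_{a_t}(\zeta)\ge\frac Q{4000\ell}\ge\frac{cU}{\ell^5}. \tag{10}$$

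*Step 3: returning to $\Theta$.* The map $v\mapsto\|\Sigma^{1/2}v\|_\Theta$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb E\|g_\Sigma\|_\Theta\le8$. Gaussian concentration gives $\mathbb P(\|\vartheta\|_\Theta>7+8t)\le e^{-t^2/2}$. Hence, for $\lambda=C\sqrt\ell$,

$$\mathbb E\big[\|\vartheta\|_\Theta\,\mathbb 1\{\|\vartheta\|_\Theta>\lambda\}\big]\le e^{-\ell}\le1/n .$$

Take a policy with regret at most $R$ on $\Theta$, and feed it the observations $y_t/\lambda$ plus independent Gaussian noise of variance $1-\lambda^{-2}$. It then faces the parameter $\vartheta/\lambda$. Its actual regret is therefore at most $\lambda R$ when $\|\vartheta\|_\Theta\le\lambda$, and at most $n\|\vartheta\|_\Theta$ otherwise. Now (10) gives $\lambda R+1\ge cU/\ell^5$, which proves the claim. ∎

## 4 Applications and Extensions

Unless stated otherwise, $\Theta$ is the bounded-gap class.

**Linear Bandits.** Let $A_a=x_a$ and $d\ge2$. Independent draws $x,x'$ from $\nu$ satisfy $\mathbb E\|x-x'\|^2_{V_\nu^{-1}}\ge2(d-1)$, so $\gamma\ge c\sqrt d$. The rounding term then costs at most a logarithmic factor. For every matroid, every $\ell_p$ ball and every horizon, the minimax regret is $\min\{n,W_n\}$ up to logarithmic factors in $d$ and $n$, and an additive constant.

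**Curved Action Sets.** The regret bound of Kirschner et al. (2020, Section 2.4) for curved sets contains an unspecified function of the observation operators. We identify the correct dependence for linear images of $\ell_p$ balls.

**Corollary 9.** *Let $h(\theta)=\|L^\top\theta\|_q$ with $2\le q<\infty$. For arbitrary feedback,*

$$\gamma\sqrt n\le W_n\le C\gamma\sqrt{qn}.$$

*For an ellipsoid, $W_n$ is within a universal factor of $\big(n\inf_\nu\operatorname{tr}(L^\top V_\nu^{-1}L)\big)^{1/2}$, and Theorem 4 applies with $M=1$.*

*Proof.* The lower bound is $W_n(0)$. For the upper bound, let $s=h(\theta)$. Smoothness of the $\ell_q$ norm gives $\mathbb Eh(\theta+g)^2\le s^2+(q-1)\mathbb Eh(g)^2$ for centred Gaussian $g$. Gaussian seminorms also satisfy $\mathbb Eh(g)^2\le C(\mathbb Eh(g))^2$. Since all gaps are at most $2s$, the designs $N\nu$ with $N\le n$ yield

$$W_n(\theta)\le2Ns+n\min\big\{\gamma/\sqrt N,\ Cq\gamma^2/(Ns)\big\}.$$

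Take $N=\min\{n,\gamma\sqrt{qn}/s\}$. For $q=2$, use $\mathbb Eh(g_\nu)^2=\operatorname{tr}(L^\top V_\nu^{-1}L)$. ∎

**Ranking with Feedback at the Top.** This is a Gaussian version of the application in Chaudhuri and Tewari (2016). The actions are the permutations of $(1,\dots,d)/d^2$, with $d\ge4$. The learner observes the relevance of the top item only, and $\Theta=[-1,1]^d$. Here

$$h(\theta)=d^{-2}\Big(\sum_i\theta_i+\sum_{i<j}\max\{\theta_i,\theta_j\}\Big),$$

so $M=1$. Also $B\le2d\log2d$.

Moving one item to the top of an optimal ranking costs at most $2/d$. Sampling each item $N\le n/d$ times therefore gives $W_n\le2N+n/\sqrt N$.

Conversely, a tied pair in which one item has design mass at most $N$ contributes at least $cd^{-2}N^{-1/2}$ to $\omega$. At $\theta=0$, half of the items have mass at most $2n/d$, so $W_n\ge c\sqrt{dn}$. Now let half of the coordinates of $\theta$ be $1$ and the rest $-1$. Putting a low item on top costs at least $c/d$. A design of cost $S$ therefore gives mass at most $CS$ to half of the low items, and $W_n\ge\inf_S(S+cn/\sqrt S)\ge cn^{2/3}$. For $n\ge Cd\log^2d$, we conclude that

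$$R_n^*=\tilde\Theta\big(n^{2/3}+\sqrt{dn}\big).$$

**Ranking from Duels.** Suppose instead that the learner chooses a ranking and, separately, an edge $ij$ of a connected graph, for which it observes $\theta_i-\theta_j$ with noise. Every edge can be paired with an optimal ranking, so $W_n=W_n(0)$. Explicitly,

$$W_n=\frac{\sqrt n}{d^2\sqrt{2\pi}}\ \inf_\nu\sum_{i<j}\sqrt{\mathcal R_\nu(i,j)},$$

where $\mathcal R_\nu$ is the effective resistance under the edge conductances $\nu$.

**Pure Exploration.** Let $S_n^*$ be the minimax expected gap, over $\theta\in\mathbb R^d$, of an action recommended after $n$ adaptive observations.

**Theorem 10.** *If $\operatorname{conv}(\mathcal X)$ has order $M$, then*

$$S_n^*\ge\frac{c\,\gamma}{\sqrt n\,\log^3(2M)} .$$

*For $n\ge Cd$, a fixed design achieves an expected gap of at most $C\gamma/\sqrt n$.*

*Proof.* Let $\ell=C\log2M$, and apply Lemma 5 at $\theta=0$ with horizon $n'=2n\ell^4/c_1$. Homogeneity gives $T=\mathbb Eh(g_\Sigma)\ge\gamma/\sqrt{n'}$. In particular, $\varepsilon=3Me^{-\ell}T\le T/(1000\ell)$. Any $n$ observations satisfy $\operatorname{tr}(GD)\le2nT/n'=c_1T/\ell^4$. By Lemma 6, the recommendation has expected gap at least $T/(4000\ell)$.

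For the upper bound, round a nearly optimal design of mass $n/4$ as in Section 2. Recommend the best action for the least squares estimate $\theta+g$. Its gap is at most $h(g)-\langle x^*,g\rangle$, which has mean at most $C\gamma/\sqrt n$. ∎

For $n\ge Cd$, adaptivity therefore gains only a universal constant on cubes, rankings and ellipsoids, whatever the feedback.

**A Game of Large Order.** The next example borrows the norm-estimation idea of Maiti et al. (2026).

**Proposition 11.** *For arbitrarily large $n=d$, there is a game with $W_n\ge cn$ and $R_n^*\le Cn^{8/9}\log n$.*

*Proof.* Let $n=d=k^3$, and split $\theta$ into $k$ blocks $\theta^i\in\mathbb R^{k^2}$. Reward actions lie in the unit ball of a single block and give no feedback. Probe $i$ has $x=0$ and observes $\theta^i$ with noise. Every design of mass at most $n$ gives some probe mass at most $k^2$, so $W_n(0)\ge cn$.

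Put $\alpha=k^{-1/3}$. Probe each block $N=\lceil k/\alpha^2\rceil$ times, and let $\bar y^i$ be the sample mean. Gaussian and chi-square tail bounds show that, with probability at least $1-1/n$,

$$\big|\|\bar y^i\|^2-k^2/N-\|\theta^i\|^2\big|\le C(\alpha\|\theta^i\|+\alpha^2)\log n\qquad\text{for all }i .$$

The block with the largest $\|\bar y^i\|$ then has norm within $C\alpha\log n$ of the maximum. Probe that block $\lceil k^2/\alpha^2\rceil$ more times and commit to the normalized new estimate. This adds at most $2\alpha$ to the expected gap. The total regret is at most $C(k^2/\alpha^2+n\alpha\log n)$. ∎

## 5 Discussion

On action sets of small order, one static design problem determines the minimax regret, including its dependence on the dimension and on the feedback. Several questions remain.

Proposition 11 shows that arbitrary convex bodies need a different formula, one that accounts for testing being cheaper than estimation. For parameter sets other than the bounded-gap class, the term $B$ leaves short horizons open, and with them the kernelized setting. We have not optimized the sixth power of the logarithm.

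Finally, we make no claim about the running time of the algorithm. The inequalities (4) use only first-order optimality, which suggests that local search on (2) may lead to an oracle-efficient version.

## Appendix A. Additional Lemmas and Proofs

### A.1 A Hardy-Type Inequality

The identity in the next proof is familiar from online ridge regression (Zhdanov and Kalnishkan, 2010).

**Lemma 12.** *Let $S_0\succeq S_1\succeq\dots\succ0$, and put $Q_t=S_{t-1}-S_t$ and $C_t=(S_t^{-1}-S_{t-1}^{-1})^{1/2}$. For any vectors $b_t$, the partial sums $v_t=\sum_{j\le t}C_jb_j$ satisfy*

$$\sum_t\|v_{t-1}\|_{Q_t}^2\le4\sum_t\|b_t\|^2 .$$

*Proof.* Let $P_t=(\mathbf 1+C_tS_{t-1}C_t)^{-1}$ and $q_t=C_tS_{t-1}v_{t-1}$. The Woodbury formula gives

$$Q_t=S_{t-1}C_tP_tC_tS_{t-1},\qquad S_tC_t=S_{t-1}C_tP_t,\qquad C_tS_tC_t=\mathbf 1-P_t .$$

Hence $\|v_{t-1}\|_{Q_t}=\|q_t\|_{P_t}$, and

$$\|v_t\|_{S_t}^2=\|v_{t-1}\|_{S_{t-1}}^2+\|b_t\|^2-\|q_t-b_t\|_{P_t}^2 .$$

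Summing yields $\sum_t\|q_t-b_t\|^2_{P_t}\le\sum_t\|b_t\|^2$. The triangle inequality and $P_t\preceq\mathbf 1$ finish the proof. ∎

### A.2 Proof of Lemma 7

Given the data, $\zeta-\mu$ and $\mu'$ are independent centred Gaussians whose covariances sum to $\mathbf 1$. This proves the first claim.

For the inequality, we replace the innovations of the posterior mean one at a time, following O'Donnell et al. (2005). We split each increment into a forward and a backward part, in the spirit of Lyons and Zheng (1988). Under adaptivity the backward parts need not be orthogonal, and Step 3 controls the resulting error.

*Step 1: hybrids.* Let $Z=\zeta+\sqrt\kappa\xi$, and let $z_1,\dots,z_N$ be fresh standard Gaussian vectors. For $t\le N$, let $\mathcal F_t$ be generated by the data up to time $t$ and all the $z_s$. Let $\mathcal F_{N+1}$ also contain $\zeta$.

Given $\mathcal F_t$, the vector $Z$ has a Gaussian density $p_t$ with mean $\mu_t$ and covariance $S_t$. The matrix $S_t$ is $\mathcal F_{t-1}$-measurable, with $S_0=(1+\kappa)\mathbf 1$ and $S_{N+1}=\kappa\mathbf 1$. Define $Q_t$ and $C_t$ as in Lemma 12, so that $\sum_{t\le N}Q_t=D$.

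Put $u_t=Z-\mu_t$ and $\iota_t=\mu_t-\mu_{t-1}$. Given $\mathcal F_{t-1}$, these are independent centred Gaussians with covariances $S_t$ and $Q_t$, and $u_{t-1}=u_t+\iota_t$. The hybrids are

$$Z_t=u_t+\sum_{s\le t}Q_s^{1/2}z_s,\qquad0\le t\le N .$$

Realizing $\mu'$ as $\sum_{s\le N}Q_s^{1/2}z_s$, we have $Z_0=Z$ and $Z_N=\zeta'+\sqrt\kappa\xi$. Given the data up to time $t$, the law of $Z_t$ is $\mathcal N(0,S_0)$. In particular, $Z_{t-1}$ is independent of $Q_t$.

Let $m_t$ be the average of $\phi(Z_t)$ over $z_t$ alone, and set

$$\alpha_t=\phi(Z_t)-m_t,\qquad\chi_t=\phi(Z_{t-1})-m_t .$$

The vector $Z_{t-1}$ is obtained from $Z_t$ by replacing $Q_t^{1/2}z_t$ with $\iota_t$. So $\alpha_t$ and $\chi_t$ have the same law, and $\chi_t$ is centred given $\mathcal F_{t-1}$ and $u_t$. The Poincaré inequality in $\iota_t$ gives

$$\sum_t\mathbb E\alpha_t^2=\sum_t\mathbb E\chi_t^2\le\sum_t\mathbb E\|\nabla\phi(Z_{t-1})\|^2_{Q_t}=\mathbb E\operatorname{tr}(JD)=:\mathcal E .$$

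*Step 2: decomposition.* Let $f=\psi(\zeta)-\psi(\zeta')$, and write $\|f\|_2^2=\mathbb Ef^2$. Since $f=\mathbb E[\phi(Z_0)-\phi(Z_N)\mid\mathcal F_{N+1}]$,

$$\|f\|_2^2=\sum_{t\le N}\mathbb E[f\chi_t]-\mathbb E\Big[f\sum_{t\le N}\alpha_t\Big].$$

Conditionally on everything except the $z_s$, the $\alpha_t$ are martingale differences. The last term is therefore at most $\|f\|_2\sqrt{\mathcal E}$ in absolute value.

Let $\mathcal H_t=\sigma(\mathcal F_t,Z)$ and $f_t=\mathbb E[f\mid\mathcal H_t]$. By Bayes' rule, $f_t=F_t(Z)$, where

$$F_t(v)=\mathbb E[f\,p_{N+1}(v)\mid\mathcal F_t]/p_t(v)$$

is smooth and $\mathcal F_t$-measurable. Since $\chi_t$ is $\mathcal H_t$-measurable,

$$\mathbb E[f\chi_t]=\mathbb E[(f_t-f_{t-1})\chi_t]+\mathbb E[F_{t-1}(\mu_{t-1}+\iota_t+u_t)\,\chi_t].$$

By Cauchy–Schwarz, the first terms sum to at most $\|f\|_2\sqrt{\mathcal E}$. For the second terms, condition on $\mathcal F_{t-1}$ and $u_t$, use that $\chi_t$ is centred, and apply the Poincaré inequality in $\iota_t$. They sum to at most $\sqrt{\mathcal E\mathcal D}$, where

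$$\mathcal D=\sum_{t\le N}\mathbb E\|\nabla F_{t-1}(Z)\|^2_{Q_t}.$$

Altogether,

$$\|f\|_2^2\le\sqrt{\mathcal E}\,\big(2\|f\|_2+\sqrt{\mathcal D}\big). \tag{11}$$

*Step 3: the bound on $\mathcal D$.* Since $f$, $p_{N+1}$ and $\nabla p_{N+1}$ are bounded, we may differentiate under the expectation. This gives

$$\nabla F_{t-1}(Z)=\mathbb E\Big[f\sum_{j=t}^{N+1}s_j\ \Big|\ \mathcal H_{t-1}\Big],\qquad s_j=S_{j-1}^{-1}u_{j-1}-S_j^{-1}u_j .$$

Given $\mathcal F_{j-1}$, the vectors $s_j$ and $u_{j-1}$ are jointly Gaussian and uncorrelated, and $s_j$ has covariance $C_j^2$. Thus $s_j\sim\mathcal N(0,C_j^2)$ given $\mathcal H_{j-1}$. Also, $s_j$ is $\mathcal H_j$-measurable. By Bessel's inequality,

$$\mathbb E[fs_j\mid\mathcal H_{j-1}]=\mathbb E[(f_j-f_{j-1})s_j\mid\mathcal H_{j-1}]=C_jb_j$$

for a vector $b_j$ with $\|b_j\|^2\le\mathbb E[(f_j-f_{j-1})^2\mid\mathcal H_{j-1}]$. In particular, $\mathbb E\sum_j\|b_j\|^2\le\|f\|_2^2$.

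With $v_t$ as in Lemma 12, Jensen's inequality yields

$$\mathcal D\le\mathbb E\sum_{t\le N}\|v_{N+1}-v_{t-1}\|^2_{Q_t}.$$

Since $\sum_{t\le N}Q_t\preceq\mathbf 1$ and $\sum_jC_j^2\preceq\kappa^{-1}\mathbf 1$,

$$\sum_{t\le N}\|v_{N+1}\|^2_{Q_t}\le\|v_{N+1}\|^2\le\kappa^{-1}\sum_j\|b_j\|^2 .$$

Together with Lemma 12, this gives $\sqrt{\mathcal D}\le(2+\kappa^{-1/2})\|f\|_2$. Substituting in (11), we obtain $\|f\|_2^2\le(4+\kappa^{-1/2})^2\mathcal E\le25\mathcal E/\kappa$. ∎

### A.3 Proof of Lemma 8

Suppose first that $\operatorname{conv}(\mathcal X)$ is a finite Minkowski sum of polytopes $P$, each with at most $M$ edge directions.

The distributional Hessian of a polytope's support function has one term for each edge. This term is surface measure on the normal cone of the edge, multiplied by the edge's length and by the projector onto its direction. Parallel edges have essentially disjoint normal cones in a common hyperplane. Grouping parallel edges within each summand, we obtain

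$$\nabla^2H=\sum_ik_ik_i^\top\,\varrho_i .$$

Here $k_i$ is a unit vector, and $\varrho_i$ is a nonnegative measure on a hyperplane $\{v:\langle k_i,v\rangle=t_i\}$. Its surface density is at most $\sigma_i=\operatorname{diam}(\Sigma^{1/2}P)$, where $P$ is the corresponding summand.

Comparing $P$ with a segment gives $\operatorname{diam}(\Sigma^{1/2}P)\le\sqrt{2\pi}\,\mathbb Eh_P(g_\Sigma)$, where $h_P$ is the support function of $P$. Support functions add under Minkowski sums, so

$$e^{-\ell}\sum_i\sigma_i\le\varepsilon. \tag{12}$$

*Part (i).* Let $\varphi$ be the one-dimensional standard normal density. Let $q_i(s)$ be $s$ times the integral of the $\mathcal N(0,s^2\mathbf 1)$ density against $\varrho_i$, so that $q_i(s)\le\sigma_i\varphi(t_i/s)$.

For smooth $H$, we have $r'(s)=s\,\mathbb E\operatorname{tr}\nabla^2H(s\zeta)$ and $r''(s)=\mathbb E[\zeta^\top\nabla^2H(s\zeta)\zeta]$. By mollification,

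$$r'(s)=\sum_iq_i(s),\qquad s\,r''(s)=\sum_iq_i(s)(t_i/s)^2 .$$

Split the last sum according to whether $(t_i/s)^2\le2\ell$. For $t^2\ge2\ell$ we have $t^2\varphi(t)\le2\ell e^{-\ell}$, so (12) gives

$$s\,r''(s)\le2\ell\,(r'(s)+\varepsilon). \tag{13}$$

Thus $s^{-2\ell}(r'(s)+\varepsilon)$ is nonincreasing. Integrating $r'(s)+\varepsilon\ge s^{2\ell}T$ over $[0,1]$ gives $\omega(\theta,\Sigma)+\varepsilon\ge T/(2\ell+1)\ge T/(3\ell)$. On $[1,1+\eta]$ we have $r'(s)\le(1+\eta)^{2\ell}(T+\varepsilon)\le e\,(T+\varepsilon)$, which gives the second claim.

*Part (ii).* Write $\Gamma(v)=\sum_ic_i(v)k_ik_i^\top$, where $c_i$ is the convolution of $\varrho_i$ with $\mathcal N(0,\kappa\mathbf 1)$. Splitting this convolution in two shows that $c_i(v)=\mathbb E\,\tilde c_i(v+\sqrt{\kappa/2}\,\xi)$, with $0\le\tilde c_i\le\beta_i:=\sigma_i/\sqrt{\pi\kappa}$.

Any function with $0\le q\le\beta$ satisfies

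$$\|\mathbb E[q(\xi)\xi]\|^2\le2(\mathbb Eq)^2\log(\beta/\mathbb Eq).$$

Indeed, the law tilted by $q/\mathbb Eq$ has relative entropy at most $\log(\beta/\mathbb Eq)$, and its squared mean is at most twice its relative entropy. Using also $x\log(\beta/x)\le\ell x+\beta e^{-\ell}$, we find

$$\frac{\|\nabla c_i\|^2}{c_i}\le\frac4\kappa\,c_i\log\frac{\beta_i}{c_i}\le\frac{4\ell}\kappa\big(c_i+\beta_ie^{-\ell}\big).$$

Let $\Lambda_0=e^{-\ell}\sum_i\beta_ik_ik_i^\top$. By (12), $\operatorname{tr}\Lambda_0\le\varepsilon/\sqrt{\pi\kappa}$.

Since $\Gamma$ is a Hessian, its derivative is a fully symmetric tensor. Exchanging two of its indices gives

$$\partial_u\Gamma=\sum_i\langle k_i,u\rangle\,k_i\nabla c_i^\top .$$

For any matrix $F$, Cauchy–Schwarz now yields

$$\begin{aligned}
\big(\operatorname{tr}(F^\top\partial_u\Gamma)\big)^2&\le\Big(\sum_ic_i\langle k_i,u\rangle^2\Big)\sum_i\|F^\top k_i\|^2\frac{\|\nabla c_i\|^2}{c_i}\\
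&\le\frac{4\ell}\kappa\,(u^\top\Gamma u)\operatorname{tr}\big(F^\top(\Gamma+\Lambda_0)F\big).
\end{aligned} \tag{14}$$

Obtain $\Lambda\succ0$ by adding a small multiple of $\mathbf 1$ to $\Lambda_0$. Put $\phi=(\Gamma+\Lambda)^{1/2}$ and $Y=\partial_u\phi$, so that $\partial_u\Gamma=\phi Y+Y\phi$. For $F=\phi^{-1}Y$,

$$\operatorname{tr}\big(F^\top(\Gamma+\Lambda)F\big)=\|Y\|_F^2,\qquad\operatorname{tr}(F^\top\partial_u\Gamma)=\|Y\|_F^2+\operatorname{tr}(Y\phi^{-1}Y\phi)\ge2\|Y\|_F^2 .$$

The last inequality follows by diagonalizing $\phi$ and using $x+1/x\ge2$. Substituting in (14) gives $\|Y\|_F^2\le(\ell/\kappa)u^\top\Gamma u$.

*Limits.* Under Hausdorff convergence, the Gaussian convolutions of the support functions converge together with all their derivatives, and $\varepsilon$ converges too. The matrices $\Lambda_0$ converge along a subsequence. Hence (13) and the final bound in (14) hold for every set of order $M$. Both parts of the lemma were derived from these two inequalities. ∎
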